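\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\normm}[1]{\left\|#1\right\|}

\title{Pythagoras is Enough: A Short Proof of the Stability Threshold\\ for Randomized Sparse Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a linear controller reads each state coordinate with a prescribed probability, independently across coordinates and time, and rescales its readings to remove the bias. Hadach, El Hammouti, Bergou and Saoud proved that if the full-state closed loop is a strict Euclidean contraction, then Asymptotic Mean-Square Stability (AMSS) holds whenever the probabilities exceed explicit thresholds. We give a short, self-contained proof with the same hypotheses and thresholds. Its two ingredients are classical: (1) the next state is a sum of $n+1$ orthogonal random vectors, so one use of Pythagoras' theorem handles both uniform and coordinate-dependent probabilities, and (2) a least-squares formula supplies the gain, in place of a theorem on singular value assignment. A diagonal example shows that the thresholds are the best possible in terms of the norms that define them.
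\end{abstract}

\section{Introduction}
Stabilization by state feedback normally requires a reading of every state coordinate at every step. In a large system these readings can dominate the cost of control, so it is natural to ask how many of them can be skipped.

\citet{hadach} answer this question for a controller that skips readings at random. Their main result, Theorem~1, takes a gain satisfying a Linear Matrix Inequality (LMI) and gives a sampling probability above which the closed loop is AMSS. Their Theorem~2 allows a different probability for each coordinate. The proofs calculate the expected Gram matrix of the random transition matrix entry by entry and then estimate its norm. The existence of the gain is deduced from the singular value assignment theorem of \citet{martin}.

In this paper, we work directly with the state vector. Each sensor adds one error vector to the full-state update, and these errors are orthogonal in mean square to that update and to one another. Their squared lengths therefore add, and the thresholds can be read off the sum. Appendix~A contains all proofs, none of which relies on a cited result.

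The paper makes three contributions:
\begin{itemize}
\item \textbf{One short proof of both theorems:} Both thresholds follow from a single identity and a single inequality, with no moments of random matrices to compute.
\item \textbf{An explicit gain:} When the input matrix has full column rank, the least-squares gain solves the LMI whenever any gain does.
\item \textbf{Tightness:} For all admissible values of the norms appearing in the thresholds, there is a system for which the sufficient conditions are also necessary.
\end{itemize}

\section{Related work}
\textbf{Randomized sparse feedback.} The model and Theorems~\ref{thm:uniform} and~\ref{thm:adaptive} are due to \citet{hadach}, whose proofs are the only earlier ones we know. We keep their idea of showing that the mean squared norm contracts at each step. Our identity is the scalar form of their Gram matrix formula, and the coordinatewise bound that follows it appears in their proof of Theorem~2. We simplify the derivation of the identity, the passage to Theorem~1, and the construction of the gain.

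\smallskip\noindent
\textbf{Sparsification and dropout in learning.} \citet{wangni} compute the second moment of a vector under rescaled Bernoulli sampling. Following the sampling by a linear map gives the familiar relation between dropout and ridge regression \citep{wager,srivastava}: the expected squared loss is the noiseless loss plus a penalty weighted by squared column norms. Our orthogonal splitting is this bias--variance decomposition applied to one step of the dynamics, and we claim no novelty for the decomposition itself.

\smallskip\noindent
\textbf{Systems with multiplicative noise.} Separating a random gain into its mean and a centered noise is standard in control. Exact tests for mean-square stability use Lyapunov inequalities \citep{boyd,hosoe}, loop gain operators \citep{bamieh}, or Kronecker products \citep{moussa}. The two theorems can also be obtained by inserting the identity matrix into the Lyapunov test, but this leaves the second-moment calculation inside the cited result. We carry out that calculation directly, and only for the Euclidean norm.

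\section{Preliminaries}
\subsection{Mathematical Notations}
Vectors carry the Euclidean norm $\norm{\cdot}$ and matrices the induced norm $\normm{\cdot}$. For a symmetric matrix, $M>0$ means that $M$ is positive definite. Random vectors $U,V$ are called \emph{orthogonal} if $\E(U^\top V)=0$. For pairwise orthogonal $U_0,\ldots,U_n$, expanding the square gives Pythagoras' theorem, $\E\norm{\sum_i U_i}^2=\sum_i\E\norm{U_i}^2$.

\subsection{Randomized Sparsification Strategies}
The plant is $x(k+1)=Ax(k)+Bu(k)$, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and a deterministic initial state. Fix $p_1,\ldots,p_n\in(0,1]$. Let $c_i(k)$ be Bernoulli variables of mean $p_i$, independent over all $i$ and $k$. Given a gain $K\in\R^{m\times n}$, the input $u(k)=K\C(k)x(k)$ produces the closed loop
\begin{equation}\label{eq:loop}
x(k+1)=\bigl(A+BK\C(k)\bigr)x(k),\qquad
\C(k):=\Diag\left(\frac{c_1(k)}{p_1},\ldots,\frac{c_n(k)}{p_n}\right).
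\end{equation}
The strategy is \emph{uniform} if all the $p_i$ equal one number $p$. The general case is called \emph{adaptive}. Each $x(k)$ takes finitely many values, so all expectations below are finite. Throughout, we write
\[
D:=A+BK,\qquad \ell_i:=\text{the $i$-th column of }BK,\qquad
s_i:=\norm{\ell_i}^2,\qquad s_{\max}:=\max_i s_i .
\]

\section{Problem Formulation}
Lowering $p_i$ saves readings but increases the variance of the input. The following notion expresses that the loop tolerates this variance.

\begin{definition}
System \eqref{eq:loop} is AMSS if $\E\norm{x(k)}^2\to0$ as $k\to\infty$ for every $x(0)\in\R^n$.
\end{definition}

\begin{tcolorbox}[colback=gray!15,colframe=black,boxrule=0.5pt]
\begin{problem}
Construct a gain with $\normm{D}<1$ when one exists. Knowing only $\normm{D}$ and $s_1,\ldots,s_n$ for such a gain, determine which probabilities guarantee AMSS.
\end{problem}
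\end{tcolorbox}

\section{Main Results}
We begin with the estimate that contains the whole probabilistic argument.

\begin{proposition}\label{prop:decay}
For any $A,B,K$ and $p_1,\ldots,p_n\in(0,1]$, system \eqref{eq:loop} satisfies, for every $k$,
\[
\E\norm{x(k+1)}^2\le q\,\E\norm{x(k)}^2,\qquad
q:=\normm{D}^2+\max_i\Bigl(\frac1{p_i}-1\Bigr)s_i .
\]
In particular, it is AMSS if $q<1$.
\end{proposition}

To have $q<1$, we need a gain with $\normm{D}<1$. \citet{hadach} select it through the LMI
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\gamma I_n&(A+BK)^\top\\ A+BK&I_n\end{bmatrix}>0,
\end{equation}
under the following two assumptions.

\begin{assumption}\label{as:rank}
The columns of $B$ are linearly independent.
\end{assumption}

Then $P:=I_n-B(B^\top B)^{-1}B^\top$ is the orthogonal projection whose kernel is the range of $B$. Put $a_n:=\normm{PA}$.

\begin{assumption}\label{as:norm}
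$a_n<1$.
\end{assumption}

The ordinary least-squares solution of $BK=-A$ settles the feasibility of the LMI.

\begin{proposition}\label{prop:gain}
Under Assumption~\ref{as:rank}, the LMI \eqref{eq:lmi} is solvable if and only if $\gamma>a_n^2$, and in that case
\[
K_0:=-(B^\top B)^{-1}B^\top A
\]
is a solution. If Assumption~\ref{as:norm} also holds, $K_0$ is thus a solution for every nonzero $\gamma\in[a_n,1]$.
\end{proposition}

We can now state the main theorem. It applies to every solution of the LMI, not only to $K_0$.

\begin{theorem}[Hadach et al., Theorem 1]\label{thm:uniform}
Suppose that Assumptions~\ref{as:rank} and~\ref{as:norm} hold, that $\gamma\in[a_n,1]$, and that $K$ solves \eqref{eq:lmi}. Under the uniform strategy, system \eqref{eq:loop} is AMSS whenever
\begin{equation}\label{eq:uniform}
p>\frac{s_{\max}}{s_{\max}+1-\normm{D}^2}.
\end{equation}
\end{theorem}

\begin{remark}
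\citet{hadach} write the threshold as $1/(1+\alpha_\gamma)$ with $\alpha_\gamma=(1-\normm{D}^2)/s_{\max}$. This is the same number, and \eqref{eq:uniform} also covers $s_{\max}=0$. Their Proposition~2 asserts feasibility on all of $[a_n,1]$, but the case $\gamma=a_n=0$ must be excluded, since the upper left block in \eqref{eq:lmi} then vanishes. Their theorems are vacuous in that case and are otherwise unaffected.
\end{remark}

\subsection{Adaptive sparsification}
The condition $q<1$ constrains each probability separately, so unequal probabilities need no further argument.

\begin{theorem}[Hadach et al., Theorem 2]\label{thm:adaptive}
Suppose that Assumptions~\ref{as:rank} and~\ref{as:norm} hold, that $\gamma\in[a_n,1]$, and that $K$ solves \eqref{eq:lmi}. System \eqref{eq:loop} is AMSS whenever
\begin{equation}\label{eq:adaptive}
p_i>\frac{s_i}{s_i+1-\normm{D}^2}\qquad\text{for } i=1,\ldots,n.
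\end{equation}
\end{theorem}

\citet{hadach} leave the tightness of their estimates for future work. In the worst case, nothing is lost.

\begin{proposition}\label{prop:tight}
Let $d\in[0,1)$, $\gamma\in(d^2,1]$ and $\sigma_1,\ldots,\sigma_n\ge0$. There are $A,B,K\in\R^{n\times n}$ satisfying Assumptions~\ref{as:rank} and~\ref{as:norm} and the LMI \eqref{eq:lmi}, with $a_n=0$, $\normm{D}=d$ and $s_i=\sigma_i$, for which AMSS is equivalent to \eqref{eq:adaptive}. Under the uniform strategy it is equivalent to \eqref{eq:uniform}.
\end{proposition}

This does not make the conditions necessary for every system. It shows that a better threshold must use more information than $\normm{D}$ and the $s_i$.

\section{Numerical Results}
The explicit gain lets us treat the grid-forming converter example of \citet{hadach} without an LMI solver. Its matrices are
\[
A=\begin{bmatrix}0&0&0.1017\\0&0&0.025\\0&0&2\end{bmatrix},\qquad
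B=\begin{bmatrix}1&0.005\\0&1.5095\\314.1593&0\end{bmatrix}.
\]
Let $h$ be the last column of $A$. Projecting $h$ onto the cross product of the columns of $B$ gives $a_n^2\approx0.00907$, so $\beta:=\norm{h}^2-a_n^2\approx4.00190$. For $K=tK_0$ we have
\[
\normm{D}^2=a_n^2+(1-t)^2\beta,\qquad s_1=s_2=0,\qquad s_3=t^2\beta .
\]
Both $t=1$ and $t=3/4$ give solutions of \eqref{eq:lmi} with $\gamma=1$. Theorem~\ref{thm:uniform} guarantees AMSS for $p\ge0.802$ in the first case and for $p\ge0.753$ in the second. For comparison, \citet{hadach} report $0.79$ from a numerical sweep over $\gamma$. The example also shows that $K_0$, although it minimizes $\normm{D}$, need not minimize the threshold.

\section{Conclusion}
We proved both stability theorems of \citet{hadach} with one orthogonal decomposition of the next state, and obtained the required gain by least squares. The thresholds are optimal among those that depend only on $\normm{D}$ and the column norms of $BK$. We have not addressed the smallest stabilizing probability for an individual plant.

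\section{Appendix A}
The first two proofs make up the complete proof of Theorems~\ref{thm:uniform} and~\ref{thm:adaptive}. The next two concern existence of the gain and tightness.

\subsection{Proof of Proposition~\ref{prop:decay}}
Fix $k$, and write $x=x(k)$ and $\xi_i=c_i(k)/p_i-1$. Then $\E\xi_i=0$ and $\E\xi_i^2=1/p_i-1$. Since $x$ depends only on earlier samples, $x,\xi_1,\ldots,\xi_n$ are independent. Equation \eqref{eq:loop} reads
\[
x(k+1)=Dx+\sum_{i=1}^n\xi_i\,x_i\,\ell_i .
\]
These $n+1$ terms are orthogonal, because the inner product of any two of them is some $\xi_i$ times a variable independent of $\xi_i$. By Pythagoras' theorem,
\[
\E\norm{x(k+1)}^2=\E\norm{Dx}^2+\sum_{i=1}^n\Bigl(\frac1{p_i}-1\Bigr)s_i\,\E x_i^2\;\le\;q\,\E\norm{x}^2 .
\]
Hence $\E\norm{x(k)}^2\le q^k\norm{x(0)}^2$, which tends to zero if $q<1$. \qed

\subsection{Proof of Theorems~\ref{thm:uniform} and~\ref{thm:adaptive}}
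Choose a unit vector $v$ with $\norm{Dv}=\normm{D}$. Testing \eqref{eq:lmi} on $(v,-Dv)$ gives $\normm{D}^2<\gamma\le1$, so the denominators in \eqref{eq:uniform} and \eqref{eq:adaptive} are positive. For $s\ge0$ and $p>0$,
\begin{equation}\label{eq:rearrange}
p>\frac{s}{s+1-\normm{D}^2}\quad\Longleftrightarrow\quad\normm{D}^2+\Bigl(\frac1p-1\Bigr)s<1 .
\end{equation}
Thus, in each theorem, the condition on the probabilities says exactly that $q<1$, and Proposition~\ref{prop:decay} applies. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}
The quadratic form in \eqref{eq:lmi}, evaluated at $(v,w)$, equals $\gamma\norm{v}^2-\norm{Dv}^2+\norm{w+Dv}^2$. It is therefore positive definite exactly when $\normm{D}^2<\gamma$. Since $PB=0$, every gain satisfies $\normm{D}\ge\normm{PD}=\normm{PA}=a_n$. Equality holds for $K_0$, because $A+BK_0=PA$. Finally, if $a_n<1$, then every nonzero $\gamma\ge a_n$ exceeds $a_n^2$. \qed

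\subsection{Proof of Proposition~\ref{prop:tight}}
Take $B=I_n$, $K=-\Diag(\sqrt{\sigma_1},\ldots,\sqrt{\sigma_n})$ and $A=dI_n-K$. Then $P=0$, $D=dI_n$ and $s_i=\sigma_i$, and \eqref{eq:lmi} holds because $d^2<\gamma$. At step $k$, coordinate $i$ is multiplied by $d-\sqrt{\sigma_i}\,(c_i(k)/p_i-1)$. These factors are independent, so
\[
\E\,x_i(k)^2=\Bigl(d^2+\Bigl(\frac1{p_i}-1\Bigr)\sigma_i\Bigr)^k x_i(0)^2 .
\]
The system is therefore AMSS if and only if $q<1$, and \eqref{eq:rearrange} gives the claim. \qed

\subsection{On the simplicity of the proof}
The argument dispenses with four parts of the proof of \citet{hadach}.
\begin{enumerate}
\item \textbf{The Gram matrix.} Their Proposition~1 conditions on the state, applies Cauchy--Schwarz, expands $\E(M^\top M)$ for $M=A+BK\C(k)$, and evaluates diagonal and off-diagonal entries separately. Once the noise is centered, all cross terms vanish for the same reason, and this matrix is never formed.
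\item \textbf{The norm estimates.} Their Theorem~1 bounds the norm of that matrix through a chain of inequalities. Here the threshold is the rearrangement \eqref{eq:rearrange}.
\item \textbf{The second proof.} Their Proposition~3 and Theorem~2 treat unequal probabilities by a separate calculation. Here one calculation serves both strategies.
\item \textbf{The external theorem.} Their Proposition~2 obtains a gain from the characterization by \citet{martin} of the singular values that feedback can assign. Only the least possible value of the largest one matters, and $A+BK_0=PA$ attains it.
\end{enumerate}

\end{document}
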